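# One contact per client: sharp rates for federated optimization under second-order similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

A server wants to minimize the average of $M$ strongly convex client losses that satisfy the averaged second-order similarity condition of Khaled and Jin. How close can it get to the solution if it contacts each client only once? The stochastic proximal point method has squared error of order $1/M$, and its variance-reduced successors contact every client before taking a step. We show that, for fixed problem constants, the optimal squared error is of order $M^{-3/2}$. We also show that contacting everyone is not the best use of $M$ contacts. Skipping about $M^{1/3}$ clients and spending those contacts on others gives order $M^{-5/3}$, which is optimal. Both rates are cases of one formula for the minimax error in terms of the numbers of skipped clients and repeated contacts, tight up to absolute constants. For $k$ passes, the two exponents become $k+1/2$ and $k+2/3$, up to logarithmic factors. The upper bounds require no smoothness. The lower bounds hold for randomized methods with gradient and proximal access that choose their clients adaptively.

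## 1 Introduction

In federated learning, a server fits a model to data held by $M$ clients. It has to solve

$$
\min_{x\in\mathbb R^d}\Big[f(x)=\frac1M\sum_{m=1}^M f_m(x)\Big], \tag{1}
$$

where the $\mu$-strongly convex loss $f_m$ is accessible only to client $m$. Reaching a client is expensive compared with local computation. We therefore count *contacts*: in one contact, the server sends a few vectors to one client, which does some local work and replies.

Khaled and Jin (2023) studied this problem under the following condition.

**Assumption 1** (Second-order similarity). For all $x,y\in\mathbb R^d$,

$$
\frac1M\sum_{m=1}^M\big\|\nabla(f_m-f)(x)-\nabla(f_m-f)(y)\big\|^2\le\delta^2\|x-y\|^2 .
$$

Their starting point is the stochastic proximal point method (SPPM). After $K$ contacts it has squared error $\tilde O(\sigma_*^2/(\mu^2K))$, where $\sigma_*^2$ is the variance of the client gradients at the solution. This is the sampling error of a poll with $K$ respondents, and it is still present at $K=M$. Their variance-reduced method SVRP converges linearly, but it collects a gradient from all $M$ clients before its first step. So do the faster methods of Lin et al. (2023).

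These results leave open what a single pass through the clients can achieve. This matters when each device is available only once or a few times. A poll that reaches the whole population has no sampling error, so one may hope to do much better than $1/M$. The difficulty is that each client has to answer before the solution is known. We ask:

> *How accurately can Problem (1) be solved under Assumption 1 with one contact per client, and is that the best way to spend $M$ contacts?*

### 1.1 Contributions

Let $\kappa=\delta/\mu$, and suppose that $1\le\kappa\le\sqrt M$. We prove that the minimax squared error of methods that skip $p$ clients and make at most $s$ repeated contacts is, up to absolute constants,

$$
\Psi(p,s)=\frac{\sigma_*^2}{\mu^2M^2}\left(p+\kappa^2\sqrt{\frac{M}{\kappa^2+s}}\right),\qquad 0\le p,s\le\frac{3M}4. \tag{2}
$$

- **An algorithm that attains (2) (Tapered SVRP, Theorem 1).** With one contact per client, its error is $O(\kappa M^{-3/2})$ in units of $\sigma_*^2/\mu^2$. Late in a pass, the iterate depends on which clients are left, and an averaged assumption gives little control over such a small set. We handle this by tapering the client weights and integrating by parts.
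- **A matching lower bound (Theorem 3).** The hard instance is not quadratic. Every client holds information that becomes accessible only after the other clients have reacted to its first reply.
- **Contacting everyone is suboptimal (Corollary 1).** With $M$ contacts in total, the optimal error is $\Theta(\kappa^{4/3}M^{-5/3})$ in the same units. A method that spends one contact on each client loses a factor of order $(M/\kappa^2)^{1/6}$.
- **Several passes (Theorems 2 and 3).** Each additional pass multiplies (2) by $\kappa^2/M$, up to a logarithmic factor.

## 2 Related work

| Contacts | Squared error, in units of $\sigma_*^2/\mu^2$ | Reference |
|---|---|---|
| $M$, with replacement | $\tilde O(M^{-1})$ | Asi and Duchi (2019); Khaled and Jin (2023) |
| One per client | $\Theta(\kappa M^{-3/2})$ | **Theorems 1 and 3** |
| $M$ in total | $\Theta(\kappa^{4/3}M^{-5/3})$ | **Corollary 1** |
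| $M+s$, for $\kappa^{4/3}M^{1/3}\le s\le M/2$ | $\Theta(\kappa^2M^{-3/2}s^{-1/2})$ | **Corollary 1** |
| $k$ per client | $\tilde\Theta(\kappa^{2k-1}M^{-k-1/2})$ | **Theorems 2 and 3** |
| $kM$ in total | $\tilde\Theta(\kappa^{2k-2/3}M^{-k-2/3})$ | **Corollary 1** |

*Table 1: Error under Assumptions 1 and 2 for $1\le\kappa\le\sqrt M$. A tilde hides logarithmic factors, and $k$ is fixed in the last two rows.*

**Client sampling under Assumption 1.** SVRP needs $\tilde O(M+\kappa^2)$ contacts, and its Catalyst version needs $\tilde O(M+M^{3/4}\sqrt\kappa)$ (Khaled and Jin, 2023). Lin et al. (2023) obtain the latter rate by direct acceleration and give a nearly matching lower bound. In our range of $\kappa$, all these bounds are $\tilde O(M)$. Wang (2026) limits the number of clients per round, which differs from limiting the number of contacts per client.

**Well-conditioned finite sums.** For smooth finite sums with condition number $\kappa\le\sqrt M$, the complexity $M+M\log(1/\epsilon)/(1+\log(\sqrt M/\kappa))$ appears in the upper bound of Hannah et al. (2018) and the lower bound of Han et al. (2024). Peng et al. (2026) prove it tight for randomized methods, under both individual and mean-squared smoothness. These are the closest results to ours. They determine the number of queries up to a constant factor, which leaves undetermined the exponent of $M$ in the error after a given number of passes.

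**Single-pass methods.** Frostig et al. (2015) and Li et al. (2020) use variance reduction on a stream of independent samples. Their target is a population minimizer, for which the rate $1/M$ cannot be improved. We borrow growing batches from the former. From the latter we borrow the ROOT-SGD gradient estimator, a weighted form of SARAH (Nguyen et al., 2017). Karagulyan et al. (2024) combine a related estimator with proximal steps under similarity, for nonconvex problems. Malinovsky et al. (2023) analyze federated methods in which each client takes part once per epoch.

**Proof techniques.** Lemma 1 builds on the contraction argument of Khaled and Jin (2023). The integration by parts in Lemma 2 follows Stein (1981) and the $L^2$ estimate for Skorokhod integrals (Nualart, 2006). The lower bound uses several known devices: one chain per component (Agarwal and Bottou, 2015), links divided between machines (Arjevani and Shamir, 2015), flat regions and random rotations (Woodworth and Srebro, 2016), and smooth gates (Arjevani et al., 2023). Its new ingredient is a gate that forces a repeated contact while respecting Assumption 1.

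## 3 Preliminaries

**Assumption 2.** Each $f_m$ is differentiable and $\mu$-strongly convex. The minimizer $x_*$ of $f$ satisfies $\frac1M\sum_m\|\nabla f_m(x_*)\|^2\le\sigma_*^2$.

For a set $B$ of clients, $f_B$ is the average of their losses. A *sample* from a set is a uniformly random ordered sample without replacement. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $c,C$ denote positive absolute constants.

**Schedules.** Let $\nu_m$ be the number of contacts with client $m$. A *$(k,p,s)$-method* is one for which, in every run, at least $p$ clients have $\nu_m<k$ and $\sum_m(\nu_m-k)_+\le s$. It makes at most $kM-p+s$ contacts. In particular, a $(1,0,0)$-method contacts each client at most once. Clients may be chosen adaptively and at random.

**Local access.** During a contact with client $m$, a method may make repeated queries $(x,\lambda)$, with $x\in\mathbb R^d$ and $\lambda\ge0$. Each query returns

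$$
f_m(x),\qquad\nabla f_m(x),\qquad\arg\min_y\Big\{f_m(y)-\langle x,y\rangle+\frac\lambda2\|y\|^2\Big\}.
$$

This includes every proximal operator of $f_m$. Our lower bounds cover two classes of methods.

- A *span method* makes any number of queries. Its query vectors and its output lie in the span of the vectors returned so far. Our algorithms belong to this class.
- A *bounded-query method* has no span restriction. It makes at most $Q$ queries, with $\|x\|\le Q$. The number $Q$ may depend on $M,k,\mu,\delta,\sigma_*$ in any way, but not on $d$.

Worst cases are taken over all dimensions. In all theorems, $M\ge2$, $1\le\kappa\le\sqrt M$, and $p,s$ are integers in $[0,3M/4]$.

## 4 Algorithms and theory

We first describe a proximal subroutine and use it to build the single-pass algorithm. We then turn to several passes and to the lower bound. All proofs are in the supplementary material.

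### 4.1 Basics: a proximal sweep

The subroutine takes SVRP steps with a fixed anchor $w$, an estimate $v$ of the gradient at $w$, and stepsizes $1/(\mu(i-1))$. The first stepsize is infinite, so no initial point is needed.

---

**Algorithm 1:** $\mathrm{Sweep}(B;w,v)$ for a list $B=(m_1,\dots,m_n)$

For $i=1,\dots,n$, client $m_i$ sets $g_{m_i}=v-\nabla f_{m_i}(w)$ and computes

$$
y_i=\arg\min_y\Big\{f_{m_i}(y)+\langle g_{m_i},y\rangle+\frac{\mu(i-1)}2\|y-y_{i-1}\|^2\Big\}.
$$

Return $y_n$. We write $\mathrm{Sweep}(B)$ for the same procedure with all $g_m=0$.

---

**Lemma 1.** *Let $B$ be a sample of size $n$ from a set $R$. Let $\bar\zeta$ and $V$ be the mean and variance of $\zeta_m=\nabla f_m(x_*)+g_m$ over $m\in R$. Then*

$$
\mathbb E\|y_n-x_*\|^2\le\mu^{-2}\big(\|\bar\zeta\|+3\sqrt{V/n}\big)^2 .
$$

*For fixed $B$ and $w$, the map $v\mapsto\mathrm{Sweep}(B;w,v)$ is $1/\mu$-Lipschitz.*

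In particular, an uncorrected sweep through all clients has error at most $9\sigma_*^2/(\mu^2M)$.

### 4.2 The Tapered SVRP algorithm

We explain the design informally, taking $\mu=\sigma_*=1$.

**Step (a): Finding an anchor during the pass.** We visit blocks of doubling size. Each block computes a better anchor for the next one and updates a running gradient estimate. After at most a quarter of the clients, the anchor $w$ has squared error $O(1/M)$.

**Step (b): Keeping a reserve.** Most remaining clients report their gradients at $w$, while about $r$ are held back for a sweep. Their missing gradients contribute $r/M^2$ to the error, and the sweep contributes $\kappa^2/(Mr)$. The choice $r\approx\kappa\sqrt M$ gives a point $y$ with error $\kappa M^{-3/2}$.

**Step (c): Using repeated contacts.** If repeats are allowed, we keep a larger reserve. Its last members, a set $Z$, move the gradient estimate from $w$ to $y$. A short sweep through previously contacted clients then corrects $y$. The obstacle is that $y$ depends on $Z$, so the clients in $Z$ may be atypical at that particular point. We therefore let the gradient weights fall to zero continuously in a random label. This makes $y$ a Lipschitz function of the labels and allows us to bound the effect of the dependence.

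---

**Algorithm 2:** Tapered SVRP, with inputs $\mu$, $\kappa\ge1$ and $s$

If $\lceil\kappa^2\rceil>M/64$, return an uncorrected sweep through all clients in random order. Otherwise proceed as follows.

1. **Pilot.** If $s<2\lceil\kappa^2\rceil$, use *single mode*, with $n_0=\lceil\kappa^2\rceil$. Otherwise use *repeat mode*, with $n_0=\lfloor\min\{s/2,M/64\}\rfloor$. Draw a sample $B_0$ of size $n_0$ from $[M]$. Set $R_0=[M]\setminus B_0$ in single mode and $R_0=[M]$ in repeat mode.

2. **Opening.** Let $n_j=2^jn_0$ and $t_j=n_1+\dots+n_j$, with $t_0=0$. Let $J$ be the largest integer with $n_J\le M/8$. For $j=1,\dots,J$, set $w_j=\mathrm{Sweep}(B_{j-1})$, draw a sample $B_j$ of size $n_j$ from $R_{j-1}$, and set
$$
R_j=R_{j-1}\setminus B_j,\qquad v_j=\nabla f_{B_j}(w_j)+\frac{t_{j-1}}{t_j}\big(v_{j-1}-\nabla f_{B_j}(w_{j-1})\big).
$$
The last term is absent for $j=1$. A client in $B_j$ reports its gradients and performs its step of $\mathrm{Sweep}(B_j)$ in the same contact. Write $(w,v,t,R)=(w_J,v_J,t_J,R_J)$.

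3. **Taper.** Let $r=\lceil\sqrt{Mn_0}\rceil$. Draw a sample $A$ of size $r$ from $R$, and set $N=R\setminus A$ and $\theta=r/|N|$. Draw independent uniform labels $\tau_m\in[0,1]$ for $m\in N$. Redraw all labels until $Z=\{m\in N:\tau_m\le\theta\}$ has at least $r/2$ members. Set $\omega_m=\min\{1,(\tau_m/\theta-1)_+\}$ on $N$ and $\omega_m=0$ on $A$. Contact the clients in $N\setminus Z$ to form
$$
\hat v=\frac{tv+\sum_{m\in R}\omega_m\nabla f_m(w)}{t+\sum_{m\in R}\omega_m}.
$$

4. **First solution.** Compute $y=\mathrm{Sweep}(A;w,\hat v)$, collecting $\nabla f_m(w)$ from the clients in $A$. In single mode, return $y$.

5. **Correction.** Collect the gradients at $w$ and $y$ from the clients in $Z$, and set
$$
v^\circ=\frac{tv+\sum_{m\in R}\nabla f_m(w)}{t+|R|},\qquad v'=v^\circ+\nabla f_Z(y)-\nabla f_Z(w).
$$
Draw a fresh sample $A'$ of size $n_0$ from $N$ and return $\mathrm{Sweep}(A';y,v')$.

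---

To skip $p>0$ clients, discard a uniformly random set of that size and run Algorithm 2 on the others, with $2\kappa$ in place of $\kappa$.

**Theorem 1** (One pass). *Under Assumptions 1 and 2, Tapered SVRP is a $(1,p,s)$-method whose output $\hat x$ satisfies*

$$
\mathbb E\|\hat x-x_*\|^2\le C\,\Psi(p,s).
$$

**Communication and computation.** A contact involves a constant number of vectors, at most two local gradients, and at most one exact proximal solve. Clients keep no state, and the server stores a constant number of $d$-dimensional vectors. The algorithm does not use $\sigma_*$.

**Comparison with SPPM.** For $p=s=0$, Theorem 1 improves the rate $\sigma_*^2/(\mu^2M)$ by a factor of order $\sqrt M/\kappa$. Like the SPPM bound, it contains no smoothness constant.

### 4.3 Several passes

Replacing $f_m$ by $f_m-\langle u_m,\cdot\rangle$, where $\sum_mu_m=0$, preserves $f$, $\mu$ and $\delta$, but changes $\sigma_*$. The vectors $u_m$ are control variates, as in SCAFFOLD (Karimireddy et al., 2020). They can be built with one contact per client.

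A *centering pass* runs steps 1 and 2 of Algorithm 2 in single mode. It then contacts the remaining block $B_{J+1}=R_J$ at the anchor $w_{J+1}=w_J$. It sets

$$
u_m=0\quad(m\in B_0),\qquad u_m=\nabla f_m(w_j)-\nabla f_{B_j}(w_j)\quad(m\in B_j,\ 1\le j\le J+1). \tag{3}
$$

Each client stores its own gradient and receives the block average at its next contact. If $\lceil\kappa^2\rceil>M/64$, a centering pass does nothing.

**Theorem 2** ($k$ passes). *Under Assumptions 1 and 2, running $k-1$ centering passes and then Tapered SVRP gives a $(k,p,s)$-method with*

$$
\mathbb E\|\hat x-x_*\|^2\le C^k\Big(\frac{\kappa^2}M\log\frac{eM}{\kappa^2}\Big)^{k-1}\Psi(p,s).
$$

### 4.4 A matching lower bound

**Theorem 3** (Lower bound). *Let $k\ge1$. For every span or bounded-query $(k,p,s)$-method, there is an instance satisfying Assumptions 1 and 2 on which*

$$
\mathbb E\|\hat x-x_*\|^2\ge c^k\Big(\frac{\kappa^2}M\Big)^{k-1}\Psi(p,s).
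$$

**The hard instance.** Take $k=1$. Contacting client $m$ reveals a coordinate $a_m$. Any other client can then reveal a second coordinate $z_m$. The clients are divided into groups, and each group has a hidden coordinate that a member $m$ can reveal only once $z_m$ is large. Finding it therefore requires a repeated contact within the group. Assumption 1 limits how large the hidden coordinates can be at the solution, and this limit gives the second term of (2).

**The role of the assumptions.** The instance is mean-squared smooth with constant $2\delta$, so adding that assumption would not improve the rates. For $\kappa>\sqrt M$, the instance with $\kappa=\sqrt M$ remains admissible. It shows that an uncorrected sweep is then optimal for one pass.

Optimizing over $p$ and $s$ gives the error for a fixed total budget. We write $\Delta_\pm=\max\{\pm\Delta,0\}$.

**Corollary 1.** *Let $W=\kappa^{4/3}M^{1/3}$, and let $\Delta$ be an integer with $|\Delta|\le M/2$. The minimax squared error of span methods that make at most $M+\Delta$ contacts is of order*

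$$
\mathcal E(\Delta)=\frac{\sigma_*^2}{\mu^2M^2}\left(\Delta_-+\kappa^2\sqrt{\frac M{W+\Delta_+}}\right).
$$

*With $kM+\Delta$ contacts, it lies between $c^k(\kappa^2/M)^{k-1}\mathcal E(\Delta)$ and $C^k\big((\kappa^2/M)\log(eM/\kappa^2)\big)^{k-1}\mathcal E(\Delta)$. The lower bounds also hold for bounded-query methods.*

**Three regimes.** For $\Delta\le-W$, the error is the sampling error caused by the clients that were never reached. For $|\Delta|\le W$, it stays of order $\sigma_*^2W/(\mu^2M^2)$. For $\Delta\ge W$, it decreases like $\Delta^{-1/2}$.

## 5 Conclusion

We determined how accurately one pass can solve a federated problem under averaged second-order similarity, and how much each repeated contact helps. For fixed problem constants, one contact per client gives squared error $M^{-3/2}$, while the best allocation of the same budget gives $M^{-5/3}$.

Three gaps remain. For $k\ge2$, our bounds differ by a factor $C^k\log^{k-1}(eM/\kappa^2)$. For $\delta<\mu$, the upper bounds apply with $\kappa=1$, but we do not claim that they are tight. Finally, the lower bounds concern oracle access and do not cover protocols in which a client can inspect a formula for its loss.

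# Supplementary Material

## A Basic facts and notation

Our algorithms commute with translations and rescalings. In Sections C–E we therefore take $x_*=0$ and $\mu=\sigma_*=1$, so that $\delta=\kappa$. Write

$$
\nabla f_m(x)=\xi_m+T_m(x),\qquad\xi_m=\nabla f_m(0).
$$

Then $\sum_m\xi_m=0$, and each $T_m$ is $1$-strongly monotone with $T_m(0)=0$. For vectors $(h_m)$ and a nonempty set $R$, let $h_R$ be their mean over $R$, and let $\operatorname{Var}_R(h)=|R|^{-1}\sum_{m\in R}\|h_m-h_R\|^2$.

**Fact 1.** If $B$ is a sample of size $n$ from $R$, then

$$
\mathbb Eh_B=h_R,\qquad\mathbb E\|h_B-h_R\|^2\le\operatorname{Var}_R(h)/n,\qquad\mathbb E\operatorname{Var}_B(h)\le\operatorname{Var}_R(h).
$$

These are the standard moment bounds for sampling without replacement.

**Fact 2.** Every $R\subseteq[M]$ satisfies $|R|\operatorname{Var}_R(h)\le M\operatorname{Var}_{[M]}(h)$, since the mean minimizes the sum of squared deviations. By Assumption 1,

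$$
|R|\operatorname{Var}_R\big(T(x)-T(x')\big)\le M\kappa^2\|x-x'\|^2,\qquad\operatorname{Var}_R(T(x))\le\frac M{|R|}\kappa^2\|x\|^2 .
$$

Both bounds are deterministic, so they also hold when $x$ depends on $R$.

## B Algorithm-independent results

The next lemma bounds a sum over a random set at a point that depends on the set. Cauchy–Schwarz alone would lose a factor equal to the size of the set.

**Lemma 2.** *Let $(\phi_m)_{m\in N}$ be differentiable functions on $\mathbb R^d$ with $\nabla\phi_m(0)=0$, $\sum_m\nabla\phi_m\equiv0$, and*

$$
\sum_{m\in N}\|\nabla\phi_m(x)-\nabla\phi_m(x')\|^2\le\Lambda^2\|x-x'\|^2\quad\text{for all }x,x'.
$$

*Let $\tau$ be uniform on $[0,1]^N$, let $y=y(\tau)$ be Lipschitz, and let $0<\theta<1$. With $\partial_l=\partial/\partial\tau_l$,*

$$
\mathbb E\Big\|\sum_{m:\tau_m\le\theta}\nabla\phi_m(y)\Big\|^2\le6\Lambda^2\,\mathbb E\Big[\|y\|^2+\theta^2\sum_{l\in N}\|\partial_ly\|^2\Big].
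$$

*Proof.* We may assume that $\phi_m$ and $y$ are smooth. Indeed, mollifying the $\phi_m$ and subtracting their linear parts at $0$ preserves the hypotheses, and the gradients converge uniformly. Also, $y$ is a limit of smooth maps, both uniformly and in $W^{1,2}$.

The Lipschitz hypothesis says that $h\mapsto(\nabla^2\phi_m(x)h)_m$ has operator norm at most $\Lambda$. Its adjoint has the same norm. Since Hessians are symmetric, we obtain

$$
\sum_m\|\nabla^2\phi_m(x)h\|^2\le\Lambda^2\|h\|^2,\qquad\Big\|\sum_m\nabla^2\phi_m(x)h_m\Big\|^2\le\Lambda^2\sum_m\|h_m\|^2. \tag{4}
$$

Let $\beta(a)=\min\{a,\theta\}-\theta a$ on $[0,1]$. Then $\beta(0)=\beta(1)=0$, $0\le\beta\le\theta$, and $\beta'(a)=\mathbf 1\{a\le\theta\}-\theta$ almost everywhere. Set $X_m=\beta(\tau_m)\nabla\phi_m(y)$. Since the gradients sum to zero,

$$
\sum_{m:\tau_m\le\theta}\nabla\phi_m(y)=\sum_m\beta'(\tau_m)\nabla\phi_m(y)=\sum_m\partial_mX_m-\sum_m\beta(\tau_m)\nabla^2\phi_m(y)\,\partial_my. \tag{5}
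$$

By the second bound in (4), the last sum has squared norm at most $\Lambda^2\theta^2\sum_m\|\partial_my\|^2$.

For $l\ne m$, integrate by parts first in $\tau_m$ and then in $\tau_l$. The boundary terms vanish because $X_m$ contains the factor $\beta(\tau_m)$ and $\partial_mX_l$ contains the factor $\beta(\tau_l)$. This gives

$$
\mathbb E\langle\partial_mX_m,\partial_lX_l\rangle=\mathbb E\langle\partial_lX_m,\partial_mX_l\rangle .
$$

The identity is trivial for $l=m$. Summing it, and using Cauchy–Schwarz and the first bound in (4), we get

$$
\mathbb E\Big\|\sum_m\partial_mX_m\Big\|^2\le\mathbb E\sum_{l,m}\|\partial_lX_m\|^2\le2\,\mathbb E\sum_m\|\nabla\phi_m(y)\|^2+2\Lambda^2\theta^2\,\mathbb E\sum_l\|\partial_ly\|^2 .
$$

Finally, $\sum_m\|\nabla\phi_m(y)\|^2\le\Lambda^2\|y\|^2$. Substituting these bounds in (5) proves the lemma. ∎

## C Proofs for the sweep (Algorithm 1)

*Proof of Lemma 1.* The optimality condition for $y_i$ is

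$$
T_{m_i}(y_i)+(i-1)y_i=(i-1)y_{i-1}-\zeta_{m_i}.
$$

The operator on the left is $i$-strongly monotone and vanishes at $0$. Hence

$$
i\|y_i\|\le\|(i-1)y_{i-1}-\zeta_{m_i}\|. \tag{6}
$$

For two runs with inputs $v$ and $\tilde v$, strong monotonicity likewise gives

$$
i\|y_i-\tilde y_i\|\le(i-1)\|y_{i-1}-\tilde y_{i-1}\|+\|v-\tilde v\|.
$$

Summing over $i$ proves the Lipschitz claim.

Let $\bar\zeta_i=\mathbb E[\zeta_{m_i}\mid m_1,\dots,m_{i-1}]$. This is the mean of $\zeta$ over a uniformly random subset of $R$ of size $|R|-i+1\ge n-i+1$. Therefore

$$
\|\bar\zeta_i\|_{L^2}\le\|\bar\zeta\|+\sqrt{V/(n-i+1)},\qquad\mathbb E\|\zeta_{m_i}-\bar\zeta_i\|^2\le V.
$$

Set $a_i=i\|y_i\|_{L^2}$ and $a_0=0$. Since $\zeta_{m_i}-\bar\zeta_i$ has conditional mean zero, (6) gives $a_i^2\le(a_{i-1}+\|\bar\zeta_i\|_{L^2})^2+V$. By induction,

$$
a_i\le\sum_{j\le i}\|\bar\zeta_j\|_{L^2}+\sqrt{iV}.
$$

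Using $\sum_{j\le n}j^{-1/2}\le2\sqrt n$, we conclude that $a_n\le n\|\bar\zeta\|+3\sqrt{nV}$. ∎

## D Proofs for Tapered SVRP (Algorithm 2)

We first show that, for every $\kappa\ge1$ and $0\le s\le3M$, Algorithm 2 satisfies

$$
\mathbb E\|\hat x\|^2\lesssim\frac{\kappa^2}{M^2}\sqrt{\frac M{\kappa^2+s}}. \tag{7}
$$

If $\lceil\kappa^2\rceil>M/64$, the right side is at least of order $1/M$, and Lemma 1 suffices. Otherwise, the parameter choices give

$$
\kappa^2\le n_0\le\frac M{64},\quad n_0\asymp\kappa^2+s,\quad t\ge\frac M{16},\quad|R_j|\ge\frac{3M}4,\quad r\le\frac M4,\quad|N|\ge\frac M2,\quad\theta\le\frac12 .
$$

Single mode repeats no contact. Repeat mode contacts everyone and makes $2n_0\le s$ further contacts.

Let $\Gamma=\kappa^2M/r$, so that the right side of (7) is of order $\Gamma/M^2$. Since $J\le\log_2(M/n_0)\lesssim M/r$ and $\kappa^2M\le r^2$,

$$
J\kappa^2\lesssim\Gamma\le r. \tag{8}
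$$

### D.1 The opening

Define $v^\circ$ by the formula in step 5 in both modes. Although the server learns it only later, it is determined by the losses and the random choices in steps 1 and 2.

**Lemma 3.** *We have $\mathbb E\|w_j\|^2\le18/n_j$, and hence $\mathbb E\|w\|^2\lesssim1/M$. The vector $e=v^\circ-T_R(w)$ satisfies $\mathbb E\|e\|^2\lesssim\Gamma/M^2$.*

*Proof.* Each block is marginally a sample from $[M]$. Lemma 1 therefore gives $\mathbb E\|w_j\|^2\le9/n_{j-1}=18/n_j$.

Let $E_0=0$ and

$$
E_j=t_j\big(v_j-T_{R_j}(w_j)\big)-\sum_{i=1}^jn_i\xi_{B_i}.
$$

Since $R_{j-1}$ is the disjoint union of $B_j$ and $R_j$, we have $T_{B_j}-T_{R_j}=\frac{|R_{j-1}|}{|R_j|}(T_{B_j}-T_{R_{j-1}})$. The recursion for $v_j$ then gives

$$
E_j-E_{j-1}=t_j\frac{|R_{j-1}|}{|R_j|}\big(T_{B_j}-T_{R_{j-1}}\big)(w_j)-t_{j-1}\big(T_{B_j}-T_{R_{j-1}}\big)(w_{j-1}).
$$

Both anchors are fixed before $B_j$ is drawn, so $(E_j)$ is a martingale. By Facts 1 and 2 and $t_j\le2n_j$, each increment has second moment

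$$
\lesssim\frac{t_j^2}{n_j}\cdot\frac{\kappa^2}{n_j}\lesssim\kappa^2.
$$

Thus $\mathbb E\|E_J\|^2\lesssim J\kappa^2$.

The definition of $v^\circ$ gives $e=\xi_{R_0}+E_J/|R_0|$. In repeat mode, $\xi_{R_0}=0$. In single mode, $\xi_{R_0}=-n_0\xi_{B_0}/|R_0|$ has second moment $\lesssim n_0/M^2\lesssim\kappa^2/M^2$. The claim follows from (8). ∎

### D.2 The first solution

Before any redrawing, $|Z|$ is binomial with mean $r\ge1$. The Paley–Zygmund inequality gives $\mathbb P(\mathcal G)\ge1/8$ for the event $\mathcal G=\{|Z|\ge r/2\}$. In Sections D.2 and D.3 we take the labels to be independent, without conditioning on $\mathcal G$. It suffices to bound $\mathbb E[\|\hat x\|^2\mathbf 1_{\mathcal G}]$, since the conditioning costs a factor of at most $8$.

Let $h_m=\nabla f_m(w)-v^\circ=\xi_m+T_m(w)-T_R(w)-e$ for $m\in R$. Then $h_R=\xi_R-e$. Facts 1 and 2 and Lemma 3 give

$$
\mathbb E\|h_R\|^2\lesssim1/M,\qquad\mathbb E\operatorname{Var}_R(h)\lesssim1. \tag{9}
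$$

**Lemma 4.** *We have $\mathbb E\|\hat v-v^\circ\|^2\lesssim r/M^2$ and $\mathbb E\|y\|^2\lesssim r/M^2$.*

*Proof.* Let $S=t+\sum_{m\in R}\omega_m\ge M/16$ and $\bar\omega_m=1-\omega_m$. Then

$$
\hat v-v^\circ=-\frac1S\sum_{m\in R}\bar\omega_mh_m .
$$

Condition on the opening. The coefficients $\bar\omega_m\in[0,1]$ are exchangeable over $R$. They vanish outside $A\cup\{m:\tau_m<2\theta\}$, a set whose size has mean $3r$ and second moment $O(r^2)$. For any two distinct $i,j\in R$, exchangeability and $\sum_{m\in R}(h_m-h_R)=0$ give

$$
\mathbb E\Big\|\sum_{m\in R}\bar\omega_m(h_m-h_R)\Big\|^2=\big(\mathbb E\bar\omega_i^2-\mathbb E\bar\omega_i\bar\omega_j\big)|R|\operatorname{Var}_R(h)\le3r\operatorname{Var}_R(h).
$$

The remaining part, $(\sum_m\bar\omega_m)h_R$, has second moment $\lesssim r^2\|h_R\|^2$. Averaging over the opening and using (9) proves the first claim.

Now let $y^\circ=\mathrm{Sweep}(A;w,v^\circ)$. Conditionally on the opening, Lemma 1 applies with $\zeta_m=v^\circ-T_m(w)$. These vectors have mean $e$ and variance $\lesssim\kappa^2\|w\|^2$ over $R$. Hence

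$$
\mathbb E\|y^\circ\|^2\lesssim\mathbb E\|e\|^2+\frac{\kappa^2}{Mr}\lesssim\frac\Gamma{M^2}\le\frac r{M^2}.
$$

Lemma 1 also gives $\|y-y^\circ\|\le\|\hat v-v^\circ\|$, which proves the second claim. ∎

In single mode, $r\asymp\kappa\sqrt M\asymp\Gamma$. Lemma 4 therefore proves (7) in that mode.

### D.3 The correction

**Lemma 5.** *We have $\mathbb E\big[\|T_Z(y)-T_N(y)\|^2\mathbf 1_{\mathcal G}\big]\lesssim\Gamma/M^2$.*

*Proof.* Condition on the opening and on $A$. Then $y$ is a $1$-Lipschitz function of $\hat v$, and $\hat v$ is a Lipschitz function of the labels. Almost everywhere,

$$
\partial_l\hat v=\frac{\mathbf 1\{\theta<\tau_l<2\theta\}}{\theta S}\big(h_l+v^\circ-\hat v\big).
$$

It follows that

$$
\theta^2\sum_{l\in N}\|\partial_ly\|^2\lesssim\frac1{M^2}\Big(\sum_{l\in N:\ \theta<\tau_l<2\theta}\|h_l\|^2+M\|\hat v-v^\circ\|^2\Big). \tag{10}
$$

Given only the opening, each $l\in R$ appears in the sum on the right with probability $r/|R|$. By (9) and Lemma 4, the full expectation of (10) is $\lesssim r/M^2$.

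Apply Lemma 2, conditionally on the opening and $A$, to $\phi_m=f_m-f_N-\langle\xi_m-\xi_N,\cdot\rangle$. Here $\nabla\phi_m=T_m-T_N$, and Fact 2 allows $\Lambda^2=M\kappa^2$. Taking the full expectation and using Lemma 4 gives

$$
\mathbb E\Big\|\sum_{m\in Z}(T_m-T_N)(y)\Big\|^2\lesssim M\kappa^2\cdot\frac r{M^2}.
$$

On $\mathcal G$ we may divide by $|Z|^2\ge r^2/4$. The result is of order $\kappa^2/(Mr)=\Gamma/M^2$. ∎

Condition on everything before $A'$ is drawn. For the last sweep, Lemma 1 applies with $\zeta_m=v'-T_m(y)$ for $m\in N$. The mean of these vectors is

$$
v'-T_N(y)=e+(T_R-T_Z)(w)+(T_Z-T_N)(y).
$$

Lemmas 3 and 5 bound the first and last terms. Given the opening and $|Z|$, the set $Z$ is a uniformly random subset of $R$ of that size. By Facts 1 and 2, the middle term has second moment $\lesssim\kappa^2/(Mr)=\Gamma/M^2$ on $\mathcal G$.

The variance of $\zeta$ over $N$ is at most $2\kappa^2\|y\|^2$. Since $r^2\asymp Mn_0$, we obtain

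$$
\mathbb E\big[\|\hat x\|^2\mathbf 1_{\mathcal G}\big]\lesssim\frac\Gamma{M^2}+\frac{\kappa^2}{n_0}\cdot\frac r{M^2}\lesssim\frac\Gamma{M^2}.
$$

This proves (7) in repeat mode.

### D.4 Proof of Theorem 1

For $p=0$, the theorem is (7). Otherwise, let $P$ be the discarded set and $U=[M]\setminus P$. Then $|U|\ge M/4$ and $s\le3|U|$. By Fact 2, the clients in $U$ satisfy Assumption 1 with constant $2\kappa$.

Let $x_U$ minimize $f_U$. Strong convexity gives $\|x_U\|\le\|\xi_U\|=p\|\xi_P\|/|U|$, so $\mathbb E\|x_U\|^2\le16p/M^2$. The gradient variance of the subproblem at its solution is

$$
\sigma_U^2=\operatorname{Var}_U\big(\xi+T(x_U)\big)\le8+8\kappa^2\|x_U\|^2 .
$$

Since $\kappa^2p\le M^2$, we have $\mathbb E\sigma_U^2\lesssim1$. Conditionally on $U$, (7) bounds $\mathbb E\|\hat x-x_U\|^2$ by a constant times $\sigma_U^2\Psi(0,s)$. Averaging over $U$ and using $\|\hat x\|^2\le2\|\hat x-x_U\|^2+2\|x_U\|^2$ completes the proof. ∎

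## E Proofs for several passes

*Proof of Theorem 2.* If $\lceil\kappa^2\rceil>M/64$, then $\kappa^2/M\ge1/128$ and Theorem 1 already gives the claim. Otherwise, consider one centering pass. The shifts (3) sum to zero. For $m\in B_j$ with $j\ge1$, the new gradient at the solution is

$$
\xi_m-u_m=\xi_{B_j}-(T_m-T_{B_j})(w_j).
$$

Consequently,

$$
\sum_{m\in B_j}\|\xi_m-u_m\|^2=|B_j|\,\|\xi_{B_j}\|^2+|B_j|\operatorname{Var}_{B_j}(T(w_j)).
$$

By Facts 1 and 2 and Lemma 3, its expectation is $\lesssim1+|B_j|\kappa^2\,\mathbb E\|w_j\|^2\lesssim\kappa^2$. This includes the last block $j=J+1$. The pilot contributes at most $n_0\le2\kappa^2$ in expectation. Hence

$$
\mathbb E\,\frac1M\sum_m\|\xi_m-u_m\|^2\lesssim\frac{(J+2)\kappa^2}M\lesssim\frac{\kappa^2}M\log\frac{eM}{\kappa^2}.
$$

By homogeneity, each centering pass multiplies the gradient variance at $x_*$ by at most a constant times this factor, in conditional expectation. No part of the algorithm needs to know that variance. We can therefore iterate $k-1$ times and apply Theorem 1 to the last pass. ∎

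## F Proofs for the lower bound

For a run of a method, let $\hat p=\#\{m:\nu_m<k\}$ and $\hat s=\#\{m:\nu_m>k\}$.

**Proposition 1.** *Fix $k\ge1$ and an integer $0\le s\le3M/4$. For every span or bounded-query method, there is an instance satisfying Assumptions 1 and 2 on which, with probability at least $1/2$,*

$$
\|\hat x-x_*\|^2\ge c^k\Big(\frac{\kappa^2}M\Big)^{k-1}\frac{\sigma_*^2}{\mu^2M^2}\left(\hat p+\mathbf 1\{\hat s\le s\}\,\kappa^2\sqrt{\frac M{\kappa^2+s}}\right).
$$

A $(k,p,s)$-method has $\hat p\ge p$ and $\hat s\le s$, so the proposition implies Theorem 3. We construct an instance with $\mu=1$ and a convenient value of $\sigma_*$. The rescaling $f_m(x)\mapsto\mu a^2f_m(x/a)$, for a suitable $a>0$, then gives any prescribed values. For bounded-query methods, this only changes $Q$.

### F.1 The construction

Let $c_0,c_1\in(0,1]$ be small absolute constants, and set

$$
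n=\max\Big\{1,\Big\lfloor\frac M{\kappa^2+2s}\Big\rfloor\Big\},\qquad q=\Big\lfloor\frac Mn\Big\rfloor,\qquad b=\sqrt n,\qquad\gamma=\frac{c_0\kappa}{\sqrt M}.
$$

These parameters satisfy

$$
n\ge\frac M{4(\kappa^2+s)},\qquad\gamma b\le1,\qquad q-s\ge\frac q4\ge\frac M{8n}. \tag{11}
$$

For the last bound, note that $q\ge2s$ if $\kappa^2+2s\le M$, and $q=M$ otherwise.

Form $q$ disjoint groups of $n$ clients, leaving any others ungrouped. The variable $x$ has coordinates $a_{m,j}$ and $z_{m,j}$ for $m\in[M]$ and $j\in[k]$, and one coordinate $u_G$ for each group $G$. We abbreviate $z_m=z_{m,k}$.

For $\varepsilon\in[0,1/8]$, let $\ell(t)=\frac12(|t|-\varepsilon)_+^2$. Let $H$ be the convex function with $H(0)=0$ whose derivative is $\ell'$ clipped to $[-1,1]$. Fix a smooth nondecreasing function $\varphi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and put

$$
\chi(t)=\varphi(4t-1),\qquad\pi(t)=\big(1-\varphi(4t-2)\big)^2 .
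$$

Thus $\chi$ rises from $0$ to $1$ on $[1/4,1/2]$, $\pi$ falls from $1$ to $0$ on $[1/2,3/4]$, and $(\pi')^2\lesssim\pi$. For $m\in G$, define

$$
D_G=\sum_{l\in G}\pi(z_l),\qquad P_G=1-\varphi(D_G/b),\qquad\psi_m=\chi(z_m)P_G,
$$

$$
\Phi_m=\ell(z_m)+\frac1b\sum_{l\in G}\ell(z_l)+H\Big(\frac{u_G}{\sqrt b}-c_1\psi_m\Big).
$$

Set $\Phi_m=0$ for ungrouped clients. The factor $\chi(z_m)$ hides $u_G$ from client $m$ while $z_m$ is small. The factor $P_G$ ensures that at most $b$ of these gates are changing at any one point.

The losses are $f_m=\frac12\|x\|^2+F_m$, where $\alpha>0$ is chosen below and

$$
F_m=-M\alpha\,a_{m,1}+c_0\sum_{l\ne m}\sum_{j=1}^k\ell(a_{l,j}-z_{l,j})+\gamma M\sum_{j=1}^{k-1}\ell(z_{m,j}-a_{m,j+1})+\gamma M\,\Phi_m . \tag{12}
$$

### F.2 Convexity and similarity

**Lemma 6.** *For small enough absolute constants $c_0,c_1$, every $F_m$ is convex and*

$$
\frac1M\sum_m\|\nabla F_m(x)-\nabla F_m(x')\|^2\le\kappa^2\|x-x'\|^2 .
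$$

*In particular, the $f_m$ are $1$-strongly convex and satisfy Assumption 1 with $\delta=\kappa$.*

*Proof.* The gradients are locally Lipschitz, so it suffices to bound the Hessians almost everywhere. Fix a group $G$. The function $P_G$ and its derivatives vanish where $D_G\ge b$. Elsewhere, $\|\nabla D_G\|^2\lesssim D_G\le b$ and $\|\nabla^2D_G\|\lesssim1$. Hence, everywhere,

$$
\|\nabla P_G\|\lesssim b^{-1/2},\qquad\|\nabla^2P_G\|\lesssim b^{-1}.
$$

Let $I_m=\mathbf 1\{z_m\le1/2,\ D_G<b\}$. Since $z_m\le1/2$ implies $\pi(z_m)=1$, we have $\sum_{m\in G}I_m\le b$.

For a direction $v$, let $v_m$ be its $z_m$-coordinate. Let $v_G$ be its restriction to the coordinates $(z_l)_{l\in G}$ and $u_G$, and put $[v]_m=|v_m|+\|v_G\|/\sqrt b$. With $\mathbf e_m$ the unit vector of $z_m$,

$$
\nabla\psi_m=\chi'P_G\,\mathbf e_m+\chi\nabla P_G,
$$

$$
\nabla^2\psi_m=\chi''P_G\,\mathbf e_m\mathbf e_m^\top+\chi'\big(\mathbf e_m\nabla P_G^\top+\nabla P_G\,\mathbf e_m^\top\big)+\chi\nabla^2P_G .
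$$

Every term containing $\chi'$ or $\chi''$ vanishes unless $I_m=1$. Writing $\vartheta_m=u_G/\sqrt b-c_1\psi_m$, we obtain

$$
\begin{aligned}
\|\nabla\vartheta_m\|&\lesssim I_m+b^{-1/2}, & |\langle\nabla\vartheta_m,v\rangle|&\lesssim[v]_m,\\
\|\nabla^2\psi_m\,v\|&\lesssim(I_m+b^{-1/2})[v]_m,\qquad & |v^\top\nabla^2\psi_m\,v|&\lesssim[v]_m^2 .
\end{aligned}\tag{13}
$$

The Hessian of $H(\vartheta_m)$ is $H''\nabla\vartheta_m\nabla\vartheta_m^\top-c_1H'\nabla^2\psi_m$, where $0\le H''\le1$ and $|H'|\le1$.

*Convexity.* The function $\psi_m$ is locally independent of every $z_l$ with $z_l<1/4$. Let $\tilde v$ keep only the coordinates of $v$ that correspond to $z_l\ge1/4$ with $l\in G$. By (13),

$$
v^\top\nabla^2[H(\vartheta_m)]\,v\ge-Cc_1\big(\tilde v_m^2+\|\tilde v\|^2/b\big).
$$

On those coordinates $\ell''=1$, so the first two terms of $\Phi_m$ contribute at least $\tilde v_m^2+\|\tilde v\|^2/b$. Thus $\Phi_m$ is convex if $c_1\le1/C$. The other terms of (12) are convex.

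*Similarity.* Using (13), $\sum_{m\in G}I_m\le b$ and $n=b^2$, we get

$$
\begin{aligned}
\sum_{m\in G}\|\nabla^2\Phi_m\,v\|^2
&\lesssim\sum_{m\in G}\Big(v_m^2+\Big(I_m+\frac1b\Big)\frac{\|v_G\|^2}b\Big)\\
&\le\Big(1+\frac{b+n/b}b\Big)\|v_G\|^2=3\|v_G\|^2 .
\end{aligned}
$$

Different groups use disjoint coordinates, so $\sum_m\|\nabla^2\Phi_m\,v\|^2\lesssim\|v\|^2$. The second term of (12) has Hessian norm at most $2c_0$. The third has Hessian norm at most $2\gamma M$ and uses disjoint coordinates for different $m$. Therefore

$$
\frac1M\sum_m\|\nabla^2F_m\,v\|^2\lesssim(c_0^2+\gamma^2M)\|v\|^2\le2c_0^2\kappa^2\|v\|^2 .
$$

A small $c_0$ gives the stated bound. Subtracting the average over $m$ can only decrease the mean square, which yields Assumption 1. ∎

### F.3 The minimizer

First take $\varepsilon=0$. Delete the $H$-terms and the coordinates $u_G$ from $f$. What remains is a sum of independent quadratics, one for each client. In the variables $(y_1,\dots,y_{2k})=(a_{m,1},z_{m,1},\dots,a_{m,k},z_{m,k})$, the quadratic of client $m$ is

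$$
\frac12\sum_{i=1}^{2k}d_iy_i^2+\frac12\sum_{i=1}^{2k-1}w_i(y_i-y_{i+1})^2-\alpha y_1 .
$$

Here $w_i=c_0(1-1/M)$ for odd $i$ and $w_i=\gamma$ for even $i$. All $d_i$ equal $1$, except that $d_{2k}=1+\gamma+\gamma b\le3$ for a grouped client.

The minimizer is nonnegative, because taking absolute values does not increase the objective. Its optimality conditions then give $5y_1\ge\alpha$ and $5y_{i+1}\ge w_iy_i$. Thus

$$
y_{2k}\ge\underline z:=\alpha\,5^{-2k}(c_0/2)^k\gamma^{k-1}.
$$

The minimizer is linear in $\alpha$. Choose $\alpha$ so that $y_{2k}=1$ for grouped clients. In particular, $\underline z\le1$.

When all grouped clients have $z_m=1$, every $\psi_m$ is locally equal to $1$. Restoring the $H$-terms therefore leaves the optimality conditions for the chain coordinates unchanged. The condition for $u_G$ is

$$
u_G+\gamma b^{3/2}H'\big(u_G/\sqrt b-c_1\big)=0 .
$$

Its solution is $u_G=c_1\gamma b^{3/2}/(1+\gamma b)\ge c_1\gamma b^{3/2}/2$. This identifies the minimizer of $f$ for $\varepsilon=0$.

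Keep $\alpha$ fixed. The gradient of $f$ is continuous in $\varepsilon$, so by strong convexity the minimizer is too. Fix $\varepsilon>0$ so small that the minimizer satisfies

$$
z_m^*-\varepsilon\ge\underline z/2\quad\text{for all }m,\qquad u_G^*-\varepsilon\ge c_1\gamma b^{3/2}/4\quad\text{for all }G. \tag{14}
$$

Finally, $\|\nabla f_m(0)\|=M\alpha$ and $\|x_*\|\le\|\nabla f(0)\|=\alpha\sqrt M$. Assumption 1 gives

$$
\Big(\frac1M\sum_m\|\nabla f_m(x_*)\|^2\Big)^{1/2}\le M\alpha+\kappa\alpha\sqrt M\le2M\alpha .
$$

We may therefore take $\sigma_*=2M\alpha$. With this value,

$$
\underline z^2\ge c^k(\kappa^2/M)^{k-1}\sigma_*^2/M^2. \tag{15}
$$

### F.4 Proof of Proposition 1

Consider a contact with client $m$, and let $\nu_l$ count the contacts with client $l$ so far, including the current one. Call the following coordinates *open*:

- $a_{l,j}$, for $j\le\nu_l$;
- $z_{l,j}$, for $j\le\nu_l$, except for $z_{m,\nu_m}$ if it exists;
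- $u_G$, if some $l\in G$ has $\nu_l>k$.

All other coordinates are *closed*. At the end of the run, use the same definition without the exception. The open set only grows. Let $\Pi$ set the closed coordinates to zero, and call a vector *small* if all its closed coordinates have absolute value less than $\varepsilon/2$.

We claim that $F_m(x)=F_m(\Pi x)$ for small $x$. The coordinate $a_{m,1}$ is open. In every term of (12) that links two chain coordinates, either both are open or both are closed, and in the second case the term is zero. The terms $\ell(z_l)$ vanish for closed $z_l$. For the $H$-term there are two cases.

- If $\nu_m\le k$, then $z_m$ is closed and $\psi_m=0$. The term equals $H(u_G/\sqrt b)$, which vanishes if $u_G$ is closed.
- If $\nu_m>k$, then $z_m$ and $u_G$ are open. Closed coordinates enter only through $\pi(z_l)$, which equals $1$.

This proves the claim.

It follows that a small query receives the same answer from $f_m$ as from $\frac12\|x\|^2+F_m(\Pi x)$. For values and gradients this is immediate, since the small vectors form an open set. For the minimization query, the solution for the modified function has closed coordinates $x_i/(1+\lambda)$ and is therefore small. The two convex objectives agree near that solution, so it minimizes both.

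**Span methods.** By induction, all queries, all returned vectors and the output are supported on open coordinates. In particular, the output is small.

**Bounded-query methods.** Let $\bar d$ be the dimension of the construction. Use the losses $\frac12\|x\|^2+F_m(U^\top x)$, where $U$ is a uniformly random $d\times\bar d$ matrix with orthonormal columns. All assumptions are preserved, and the minimizer becomes $Ux_*$. Coordinates now mean inner products with the columns of $U$. Project the output onto the ball of radius $\|x_*\|$ around $0$, which cannot increase its error.

Simulate the method with $F_m\circ\Pi$ in place of $F_m$, stopping at the first query that is not small. Up to that time, the simulation agrees with the real run. Its history depends only on the random choices of the method and on the open columns. Conditionally on these, each closed column $U_i$ is uniform on the unit sphere orthogonal to the open columns. Hence each query or output $x$ satisfies, conditionally,

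$$
\mathbb P\big(|\langle U_i,x\rangle|\ge\varepsilon/2\big)\le\frac{4\|x\|^2}{\varepsilon^2(d-\bar d)}.
$$

Take a union bound over at most $Q+1$ vectors and $\bar d$ columns. For large $d$, all queries and the output are small with probability at least $1/2$. Some fixed $U$ then has the same property over the randomness of the method.

**The error of a small output.** At the end of the run, $z_m$ is closed for each of the $\hat p$ clients with $\nu_m<k$. If $\hat s\le s$, at least $q-s$ of the coordinates $u_G$ are also closed. By (11) and (14),

$$
\|\hat x-x_*\|^2\gtrsim\hat p\,\underline z^2+\mathbf 1\{\hat s\le s\}\frac Mn\gamma^2b^3 .
$$

Moreover, $\frac Mn\gamma^2b^3=c_0^2\kappa^2\sqrt n\gtrsim\kappa^2\sqrt{M/(\kappa^2+s)}$. Using $\underline z\le1$ and (15) proves the proposition. ∎

### F.5 Proof of Corollary 1

Note that $\kappa^2\le W\le M$ and $\kappa^2\sqrt{M/W}=W$.

*Upper bound.* If $\Delta\ge W$, apply Theorem 2 with $p=0$ and $s=\Delta$. Otherwise, take $s=\lfloor W/4\rfloor$ and $p=s+\Delta_-$. In both cases, $p,s\le3M/4$, the number of contacts is at most $kM-p+s\le kM+\Delta$, and $\Psi(p,s)\lesssim\mathcal E(\Delta)$.

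*Lower bound.* Apply Proposition 1 with $s=\Delta_++\lfloor W/4\rfloor\le3M/4$, so that $\kappa^2+s\asymp W+\Delta_+$. Counting contacts gives

$$
kM+\Delta\ge k(M-\hat p)+\hat s,\qquad\text{that is,}\qquad k\hat p\ge\hat s-\Delta .
$$

Thus $k\hat p\ge\Delta_-$ in every run. If $\hat s>s$, we also have

$$
k\hat p\ge\frac W4\ge\frac{\kappa^2}4\sqrt{\frac M{W+\Delta_+}}.
$$

Whether or not $\hat s\le s$, the bracket in Proposition 1 is therefore at least

$$
\frac ck\left(\Delta_-+\kappa^2\sqrt{\frac M{W+\Delta_+}}\right).
$$

Absorbing $1/k$ into $c^k$ completes the proof. ∎
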